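\documentclass[onecolumn,journal,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\negl}{\mathrm{negl}}
\allowdisplaybreaks

\begin{document}
\title{Third-Order and Constant Terms in\\ Two-Way Secret Key Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximum length of a secret key generated by two-way public discussion from $n$ independent copies of a finite source, at a fixed variational distance from an ideal key. For degraded sources, this length has been known up to $O(\log n)$.
First, we assume that the eavesdropper's observation is known to one of the parties, which includes the case when she hears only the discussion. Provided that at least one party cannot compute the information density, we determine the length up to $o(1)$. It is given by a new single-shot converse and is attained with perfect secrecy. When neither party can compute the information density, the third-order term is $\log n$, twice that of hypothesis testing. Under a non-lattice condition, we also give the constant term explicitly.
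Second, we treat degraded sources of full support in which the eavesdropper's observation is correlated with Alice's and her posterior distributions on Bob's letter are linearly independent, such as a cascade of binary symmetric channels. For these sources, the coefficient of $\log n$ is zero, and the Gaussian approximation is accurate up to $O(\log\log n)$.
\end{abstract}

\section{Introduction}
In secret key agreement \cite{Mau,AC}, Alice, Bob, and Eve observe $n$ independent copies of $X$, $Y$, and $Z$, respectively. Alice and Bob talk over a public channel and try to agree on a key unknown to Eve. Let $N^\gamma_n$ be the maximum size of a key whose variational distance from an ideal key is at most $\gamma$. When $X-Y-Z$ is a Markov chain, Hayashi, Tyagi, and Watanabe \cite{HTW} proved
\begin{align}
\log N_n^\gamma=nI+\sqrt{nV}\,\Phi^{-1}(\gamma)+O(\log n),\label{HTW}
\end{align}
where $I=I(X;Y|Z)$ and $V$ is the variance of the corresponding information density.

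The remainder in \eqref{HTW} is unbounded. To obtain approximations with vanishing error, Hayashi \cite{H18} proposed semi-finite length analysis, in which upper and lower bounds are expanded down to the constant term. One of his examples is secure communication from correlated variables without interaction. His upper bound for it is a hypothesis testing entropy, which has the first two terms of \eqref{HTW} and the third-order term $\frac12\log n$. His lower bound matches it only in the order $n$. Since two-way discussion closes the gap of order $\sqrt n$, it is natural to ask whether it also attains the remaining terms of this upper bound. The known converse for two-way discussion, due to Tyagi and Watanabe \cite{TW}, does not decide the question. It contains a slack term and yields $\frac32\log n$.

In this paper, we show that the answer is negative, and that the true value can lie on either side. Hypothesis testing has to be replaced by another single-shot quantity $G^\gamma$, a smoothed operator norm. Our results are as follows.
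\begin{enumerate}
\item The quantity $G^\gamma$ bounds the key length for every source and every protocol (Theorem \ref{T1}).
\item Suppose that $Z$ is a function of $X$ or of $Y$, and that at least one party cannot compute the information density from its own letter and $Z$. Then $G^\gamma$ is attained up to $o(1)$, even with perfect secrecy (Theorem \ref{T2}). The third-order term is $\log n$ if neither party can compute it, and $\frac12\log n$ if exactly one can. Under a non-lattice condition, the constant term is explicit (Theorem \ref{T3}).
\item Suppose that $Z$ is a noisy version of $Y$. Under a mild condition on the supports, the key length exceeds the Gaussian approximation by at most $O(\log\log n)$. Under full support and a linear independence condition, this bound is attained up to $O(\log\log n)$ (Theorem \ref{T4}).
\end{enumerate}

The gain in the second result has a simple origin. The key length is decided by those outcomes whose information density lies near a threshold, and they have probability of order $1/\sqrt n$. The parties can treat these outcomes in a special way without letting Eve know that they do so. In Eve's posterior, such an outcome is then discounted by its small probability. When Eve's observation is noisy, the parties cannot recognize these outcomes, and we prove that no protocol can concentrate a gain on them. The matching protocol uses an equality test that leaks almost nothing when its answer is positive.

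We build on several earlier ideas. Theorem \ref{T1} compares the source with a conditionally independent one, as in \cite{TW}, but measures the difference by fidelity. Fidelity with the maximally correlated state was used for randomness distillation in \cite{LRWW,NW}. Hiding a sequence among random decoys is a form of soft covering \cite{Wyner,HV}. Our last protocol combines the incremental reconciliation of \cite{HTW} with a confirmation phase in the spirit of \cite{YI}.

Section \ref{S2} fixes notation, and Section \ref{S3} formulates the problem and states the results. Section \ref{S4} prepares two tools. Sections \ref{S5}, \ref{S6}, and \ref{S7} prove Theorems \ref{T2}, \ref{T3}, and \ref{T4}. Section \ref{S8} concludes.

\section{Preliminaries}\label{S2}
\subsection{Notations}
All alphabets are finite, every letter has positive probability, and logarithms are natural. The variational distance is $d(P,P'):=\frac12\sum|P-P'|$. We write $\Phi$ for the standard Gaussian distribution function and $\varphi_v$ for the centered Gaussian density with variance $v$. Bold letters are sequences of length $n$, and $P(\bx,\by,\bz)$ means the product distribution. We write $\E[\,\cdot\,;{\cal B}]$ for an expectation restricted to an event ${\cal B}$.

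We fix $\gamma\in(0,1)$ and take $n$ large. The positive constants $C$ and $c$ depend only on the source and $\gamma$, and may change from line to line. A quantity is \emph{negligible}, written $\negl$, if it is $O(n^{-k})$ for every $k$. A sequence is \emph{$\mu$-typical} if it has positive probability under $\mu^n$ and its type is within $(\log n)/\sqrt n$ of $\mu$ in each entry. Atypical sequences have negligible probability. When $\mu$ is not mentioned, it is the source distribution.

\subsection{Information quantities}
For a source $P=P_{XYZ}$, put $Q:=P_ZP_{X|Z}P_{Y|Z}$ and $\imath:=\log(P/Q)$. Let $I$, $V$, and $\mu_3$ be the mean, the variance, and the third central moment of $\imath$ under $P$. We also define
\begin{align}
V_X&:=\E\,\mathrm{Var}[\imath|X,Z],\qquad V_Y:=\E\,\mathrm{Var}[\imath|Y,Z],\\
q_n&:=nI+\sqrt{nV}\,\Phi^{-1}(\gamma),\qquad
A_3:=\tfrac12 1\{V_X>0\}+\tfrac12 1\{V_Y>0\},\\
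A_4&:=\Big(\frac{\mu_3}{6V}+\frac{V_X+V_Y}{2V}\Big)\big(\Phi^{-1}(\gamma)^2-1\big)+\log\frac{\pi e\sqrt{V_XV_Y}}{2},
\end{align}
the last one when $V_XV_Y>0$. For sequences, $\imath$ denotes the sum over the $n$ letters.

We often use two consequences of the Berry--Esseen theorem.
\begin{itemize}
\item[(B1)] A sum of independent uniformly bounded variables with variance at least $cn$ lies in a given unit interval with probability at most $C/\sqrt n$.
\item[(B2)] If $V>0$, then for each $t>0$ there is a constant $C_t$ with $P\{\imath\le q_n-C_t\}\le\gamma-t/\sqrt n$ and $P\{\imath\le q_n+C_t\}\ge\gamma+t/\sqrt n$.
\end{itemize}

\subsection{Smoothed operator norm}
A \emph{test} is a function $\theta(x,y,z)$ with values in $[0,1]$. Define
\begin{align}
\|\theta\|:=\max\big\{\E[\theta e^{-\imath/2}u(X,Z)v(Y,Z)]\ \big|\ \E u^2=\E v^2=1\big\}.\label{norm}
\end{align}
This is the maximum over $z$ of the operator norm of the matrix $\big(\theta(x,y,z)\sqrt{P(x,y|z)}\big)_{x,y}$. Our single-shot quantity is
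\begin{align}
G^\gamma(P):=-2\log\min\{\|\theta\|\mid\E\theta\ge1-\gamma\}.
\end{align}
Suppose that positive functions $\alpha(x,z)$ and $\beta(y,z)$ satisfy
\begin{align}
\E[\theta e^{-\imath/2}\beta\,|X,Z]\le\sigma\alpha,\qquad
\E[\theta e^{-\imath/2}\alpha\,|Y,Z]\le\sigma\beta.\label{Schur}
\end{align}
Then $\|\theta\|\le\sigma$ by the Cauchy--Schwarz inequality, which is the Schur test. Conversely, such functions exist for every $\sigma>\|\theta\|$. Indeed, if $\mathsf A$ maps $(\alpha,\beta)$ to the two left-hand sides of \eqref{Schur}, we can take $(\alpha,\beta)=\sum_{k\ge0}(\mathsf A/\sigma)^k(1,1)$. This choice inherits every common symmetry of $\theta$ and $P$.

\section{Secret Key Agreement}\label{S3}
\subsection{Problem formulation}
Alice and Bob use local randomness and exchange finitely many public messages, which form the transcript $F$. They then output keys $K_A,K_B\in\{1,\dots,M\}$. Each message and each key depends on only one of the two observations and on the past. Hence
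\begin{align}
\Pr\{K_A=k,K_B=k',F=f\,|\,x,y,z\}=a_k(x,f)\,b_{k'}(y,f)\label{rect}
\end{align}
with non-negative functions $a_k$ and $b_{k'}$. The sums $a:=\sum_ka_k$ and $b:=\sum_kb_k$ satisfy $\sum_fa(x,f)b(y,f)=1$ for all $x,y$.

Let $U^{(2)}_M$ be the law of two equal uniform keys. As in \cite{TW}, we measure the quality of a protocol by
\begin{align}
\Delta:=d\big(P_{K_AK_BFZ},U^{(2)}_M\times P_{FZ}\big)
=1-\sum_{k,f,z}\min\Big\{P(k,k,f,z),\frac{P(f,z)}M\Big\}.\label{Delta}
\end{align}
Let $N^\gamma(P)$ be the largest $M$ for which $\Delta\le\gamma$ is possible. Let $N_0^\gamma(P)$ be the largest $M$ for which $K_A$ can be exactly uniform and independent of $(F,Z)$, with $\Pr\{K_A\ne K_B\}\le\gamma$. Such a key, used as a one-time pad, transmits a message with perfect secrecy. Clearly, $N_0^\gamma(P)\le N^\gamma(P)$.

\subsection{Single-shot analysis}
\begin{theorem}\label{T1}
Every source $P$ satisfies $\log N^\gamma(P)\le G^\gamma(P)$.\hfill$\square$
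\end{theorem}
\begin{IEEEproof}
Given a protocol, put
\begin{align}
t(k,f,z):=\min\Big\{1,\frac{P(f|z)}{MP(k,k,f|z)}\Big\},\qquad
\theta:=\sum_{k,f}a_k(x,f)b_k(y,f)t(k,f,z),\label{theta}
\end{align}
with $t=1$ when the denominator vanishes. Then $\theta$ is a test and $\E\theta=1-\Delta$.

Fix $z$ and non-negative $u,v$, and set $\mathsf a_{kf}:=\E[a_ku^2|z]$ and $\mathsf b_{kf}:=\E[b_kv^2|z]$. We apply the Cauchy--Schwarz inequality in $(x,y)$, then in $k$, and then in $f$:
\begin{align*}
\E[\theta e^{-\imath/2}uv|z]
&\le\sum_{k,f}t(k,f,z)\sqrt{P(k,k,f|z)}\sqrt{\mathsf a_{kf}\mathsf b_{kf}}\\
&\le\sum_f\sqrt{\frac{P(f|z)}M}\sqrt{\sum_k\mathsf a_{kf}\sum_k\mathsf b_{kf}}
\le\sqrt{\frac{\E[u^2|z]\,\E[v^2|z]}M}.
\end{align*}
The last step uses $\sum_fab=1$. Averaging over $z$ gives $\|\theta\|\le M^{-1/2}$.
\end{IEEEproof}

For the opposite direction, we need a classical counterpart of Nielsen's majorization theorem \cite{Nielsen,CP}.
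\begin{lemma}\label{Lext}
Suppose that $F$ is public and that Alice holds $A\in{\cal J}\cup\{\perp\}$. She can publish a subset ${\cal M}$ of size $M$ of an ordered set containing ${\cal J}$, and choose $A'\in{\cal M}$, with the following properties. The rank of $A'$ in ${\cal M}$ is uniform and independent of $(F,{\cal M})$, and
$\Pr\{A'=A\}=\sum_{j\in{\cal J},f}\min\{P_{AF}(j,f),P_F(f)/M\}$.\hfill$\square$
\end{lemma}
\begin{IEEEproof}
If $A=j\in{\cal J}$, Alice sets $A'=j$ with probability $\min\{1,1/(MP(j|f))\}$. In all other cases, $A'$ is uniform on $M$ new symbols. Given $f$, every probability of $A'$ is at most $1/M$. The extreme points of the set of such distributions are the uniform distributions on sets of size $M$. Alice fixes a convex decomposition and samples its component ${\cal M}$ conditionally on $A'$.
\end{IEEEproof}

\subsection{Semi-finite length analysis when one party knows $Z$}
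\begin{theorem}\label{T2}
Assume that $Z$ is a function of $X$ or of $Y$, and that $V_X+V_Y>0$. Then
\begin{align}
\log N^\gamma(P^n)=\log N_0^\gamma(P^n)+o(1)=G^\gamma(P^n)+o(1),
\end{align}
and $G^\gamma(P^n)=q_n+A_3\log n+O(1)$.\hfill$\square$
\end{theorem}

We call $P$ \emph{non-lattice} if the differences $\imath(x,y,z)-\imath(x,y',z)$ generate a dense subgroup of $\mathbb R$, and so do the differences $\imath(x,y,z)-\imath(x',y,z)$. Here all triples are taken from the support of $P$.

\begin{theorem}\label{T3}
Assume that $Z$ is a function of $X$ or of $Y$, and that $P$ is non-lattice. Then
\begin{align}
\log N^\gamma(P^n)=nI+\sqrt{nV}\,\Phi^{-1}(\gamma)+\log n+A_4+o(1),
\end{align}
and the same holds for $N_0^\gamma(P^n)$.\hfill$\square$
\end{theorem}

\begin{remark}\label{R1}
Perfectly secret keys of this length require interaction. If only Alice speaks, $(K_A,F,Z)$ has the same law under $P$ and $Q$. Under $Q$, the two keys are independent given $(F,Z)$, so they agree with probability $1/M$. Thus $\log M$ is at most the hypothesis testing entropy
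\[
D_h^\gamma(P^n\|Q^n):=-\log\min\{\E_Q\theta\mid\E_P\theta\ge1-\gamma\},
\]
which equals $q_n+\frac12\log n+O(1)$ \cite{Strassen,H18}.
\end{remark}

\subsection{Third-order analysis when $Z$ is noisy}
\begin{theorem}\label{T4}
Assume that $X-Y-Z$ is a Markov chain.

(i) Suppose that two letters $z_0,z_1$ satisfy $\mathrm{supp}\,P_{Y|Z=z_0}\subset\mathrm{supp}\,P_{Y|Z=z_1}$ and $P_{X|Z=z_0}\ne P_{X|Z=z_1}$. Then $\log N^\gamma(P^n)\le q_n+O(\log\log n)$.

(ii) Suppose that $P$ has full support, that $X$ and $Z$ are dependent, and that the distributions $P_{Y|Z=z}$ are linearly independent. Then
\begin{align}
\log N^\gamma(P^n)=nI+\sqrt{nV}\,\Phi^{-1}(\gamma)+O(\log\log n).
\end{align}
\hfill$\square$
\end{theorem}
The assumption of (ii) implies that of (i), which in turn implies $V>0$.

\subsection{Binary symmetric sources}
Let $X$ be a uniform bit, and let $Y$ be its image under a binary symmetric channel with crossover probability $p\in(0,\frac12)$.

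First let $Z$ be constant. By convexity, an optimal test can be taken to depend only on the Hamming distance between $\bx$ and $\by$. Its norm is then the row sum of its matrix. Theorem \ref{T2} gives
\begin{align}
N^\gamma(P^n)=(1+o(1))\,2^n\Big(\sum_k\theta_k\binom nk\sqrt{p^k(1-p)^{n-k}}\Big)^{-2},
\end{align}
where $\theta_k$ is the randomized threshold test that accepts the small distances $k$ with total probability $1-\gamma$. Here $A_3=1$, so this size exceeds the bound of Remark \ref{R1} by a factor of order $\sqrt n$.

Next let $Z$ be the image of $Y$ under another binary symmetric channel with crossover probability in $(0,\frac12)$. Then Theorem \ref{T4}(ii) applies, and the coefficient of $\log n$ is zero.

\section{Decoupling and a Local Limit Theorem}\label{S4}
In both of our protocols, Alice hides $\bX$ in a public table of decoys, and Bob's messages depend on those decoys that fit $\bY$. The next lemma says that this dependence is invisible without $\bY$.

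Let $X-Y-Z$ be a Markov chain, and let $Y'$ be a conditionally independent copy of $Y$ given $(X,Z)$. Assume that
\begin{align}
\Pr\{P_{X|Y}(\cdot|Y)\ne P_{X|Y}(\cdot|Y')\}>0.\label{nd}
\end{align}
Let $Z^\circ$ be either a constant, or $Z$ when $Z$ is a function of $X$ and also of $Y$. Put $\jmath:=\log\frac{P(x|y)}{P(x|z^\circ)}$ and $I^\circ:=\E\jmath$, which is positive by \eqref{nd}. A \emph{row} is a finite-valued variable $R_j$ whose first component is a sequence $\bx_j$. Let $\nu$ be a reference law for a row, depending on $\bz^\circ$, under which $\bx_j$ has the law $P(\cdot|\bz^\circ)$.

\begin{lemma}\label{Ldec}
Given $(\bx,\by,\bz)$, let a variable $W$ and rows $R=(R_j)$ have the joint law $\Gamma(w,r|\bx,\by,\bz)\prod_j\nu(r_j)$. Let ${\cal W}$ be a set of $e^{o(n)}$ values of $W$. Assume the following, uniformly in $w\in{\cal W}$.
\begin{itemize}
\item $\Gamma\le e^{o(n)}$.
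\item There are thresholds $t_j\ge nI^\circ-o(n)$, which may depend on $w$, with $\sum_je^{-t_j}\le e^{o(n)}$. The value of $\Gamma$ is unchanged when a row with $\jmath(\bx_j,\by)<t_j$ is replaced by another such row.
\end{itemize}
Then
\begin{align}
\sum_{\bx,\bz,r}\sum_{w\in{\cal W}}\Big|P(\bx,\bz,w,r)-P(\bx,\bz,w)\prod_j\nu(r_j)\Big|\le e^{-cn}.
\end{align}
\hfill$\square$
\end{lemma}
\begin{IEEEproof}
Fix $\bx,\bz,w$, and let the rows be independent with law $\nu$. Let $D_j(\by)$ be the set of rows with $\jmath(\bx_j,\by)\ge t_j$. Let $R_j^{\by}$ equal $R_j$ on this set and a blank symbol otherwise. Then $\Gamma$ depends on the rows only through $(R_j^{\by})_j$.

For two sequences $\by,\by'$, compare the law of $(R_j^{\by},R_j^{\by'})$ with the product of its marginals. Summing the excess of the former over the four patterns of blanks, we find that their distance is at most
\[
\epsilon_j:=2\nu(D_j(\by)\cap D_j(\by'))+2\nu(D_j(\by))\nu(D_j(\by')).
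\]
Hence the covariance of the values of $\Gamma$ at $\by$ and $\by'$ is at most $e^{o(n)}\sum_j\epsilon_j$. We have $\nu(D_j(\by))\le e^{-t_j}$. If $\tilde\bX$ has the law $P(\cdot|\by)$, we also have
\[
\nu(D_j(\by)\cap D_j(\by'))\le e^{-t_j}\Pr\{\jmath(\tilde\bX,\by')\ge nI^\circ-o(n)\}.
\]
Now average over $(\bX,\bZ,\bY,\bY')$. Then $\jmath(\tilde\bX,\bY')$ is a sum of i.i.d.\ variables that are bounded above. Their mean is $I^\circ-\E D(P_{X|Y}(\cdot|Y)\|P_{X|Y}(\cdot|Y'))$, which may be $-\infty$ and is less than $I^\circ$ by \eqref{nd}. The Chernoff bound gives $\E\sum_j\epsilon_j\le e^{-cn}$.

Thus the variance over $R$ of $\E[\Gamma(w,R|\bx,\bY,\bz)|\bx,\bz,R]$ is exponentially small on average over $(\bx,\bz)$. The Cauchy--Schwarz inequality and summation over ${\cal W}$ finish the proof.
\end{IEEEproof}

The second tool is a version of Stone's local limit theorem \cite{Stone}. It is proved in the Appendix.
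\begin{lemma}\label{Lllt}
For each $n$, let $(A_i,B_i)\in\mathbb R\times\mathbb R^2$, $i\le n$, be independent and centered. Suppose that each has one of finitely many fixed, finitely supported laws, and that the frequencies of these laws have positive limits. Suppose that the differences between values of $A_i$ under a common law generate a dense subgroup of $\mathbb R$. Let $(A,B)$ be the Gaussian limit of $n^{-1/2}\sum_i(A_i,B_i)$, and let $v:=\mathrm{Var}\,A$.

Let $t_n/\sqrt n\to w\in[-\infty,\infty]$, and let $m_n$ be $\sqrt n$ times the law of $(\sum_iA_i-t_n,\ n^{-1/2}\sum_iB_i)$. Then, weakly as finite measures,
\begin{align}
\frac{m_n(dt,db)}{1+t^2}\ \to\ \frac{\varphi_v(w)\,dt}{1+t^2}\Pr\{B\in db\,|A=w\},
\end{align}
where the limit is zero when $w=\pm\infty$.\hfill$\square$
\end{lemma}

\section{Proof of Theorem \ref{T2}}\label{S5}
The party who knows $\bZ$ first publishes it. We may therefore replace $X$ and $Y$ by $(X,Z)$ and $(Y,Z)$, which changes neither $\imath$ nor $G^\gamma$. In this section, $Z^\circ=Z$ and $\jmath=\imath$.

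Condition \eqref{nd} holds. Otherwise $P_{X|Y=y}$ would be constant on each connected component of the bipartite graph given by the support of $P_{XY}$. Then $\imath$ would depend only on the component, and $V_X=V_Y=0$.

\subsection{Choice of a test}
\begin{lemma}\label{Lnorm}
Every test on sequences and every real $\ell$ satisfy
\begin{align}
\E[\theta;\imath\le\ell]\le C\|\theta\|e^{\ell/2}n^{(A_3-1)/2}.\label{tail}
\end{align}
For each fixed real $t$, we have $G^{\gamma-t/\sqrt n}(P^n)=q_n+A_3\log n+O(1)$.\hfill$\square$
\end{lemma}
\begin{IEEEproof}
When $A_3=1$, take $u=v=1$ in \eqref{norm}. When $V_Y=0$, the variable $\imath$ is a function of $\bY$. Take $u=1$ and $v=1\{\ell-i-1<\imath\le\ell-i\}$. Then $\E v^2\le C/\sqrt n$ by (B1), and summation over $i\ge0$ gives \eqref{tail}. The case $V_X=0$ is symmetric.

If $\E\theta\ge1-\gamma+t/\sqrt n$, then (B2) gives $\E[\theta;\imath\le\ell]\ge n^{-1/2}$ for some $\ell=q_n+O(1)$. With \eqref{tail}, this is the upper bound on $G$.

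For the lower bound, let $\theta$ be the indicator of the typical triples with $\imath\ge\ell$, where $\ell=q_n-O(1)$ is given by (B2). The Cauchy--Schwarz inequality and (B1) yield
\[
\|\theta\|^2\le\max_{\bx}\E[\theta e^{-\imath/2}|\bx]\cdot\max_{\by}\E[\theta e^{-\imath/2}|\by]\le Ce^{-\ell}n^{-A_3}.
\]
\end{IEEEproof}

Put $\eta:=1/\log n$. Mix optimal tests for $\gamma$ and $\gamma-1/\sqrt n$ with weights $1-2\eta$ and $2\eta$. By Lemma \ref{Lnorm}, the norm is $1+O(\eta)$ times the optimum for $\gamma$. Average the mixture over permutations of the coordinates. Then set it to zero on atypical triples and on $\{\imath<q_n-\frac1{10}\log n\}$. These operations do not increase the norm. By \eqref{tail}, they reduce the mean by $O(n^{-11/20})$. We obtain a permutation-invariant test $\theta$ with
\begin{align}
\E\theta\ge1-\gamma+\eta/\sqrt n,\qquad -2\log\|\theta\|=G^\gamma(P^n)-o(1).\label{good}
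\end{align}

Let $\sigma:=(1+\eta)\|\theta\|$, and take permutation-invariant $\alpha,\beta$ satisfying \eqref{Schur}. Define
\begin{align}
M:=\lfloor(1-5\eta)\sigma^{-2}\rfloor,\qquad L:=\lceil\sigma^{-2}\eta^{-5}\rceil.
\end{align}
In view of Theorem \ref{T1}, it remains to show that $N_0^\gamma(P^n)\ge M$.

\subsection{The protocol}
Call $\bx$ \emph{relevant} to $\by$ if $\theta(\bx,\by,\bz)>0$. By Lemma \ref{Lnorm}, and by (B1) when $V_Y>0$, every $\by$ satisfies
\begin{align}
L\sum_{\bx\ \mathrm{relevant}}P(\bx|\bz)=L\,\E[e^{-\imath};\theta>0\,|\by]\le n^{0.7}.\label{list}
\end{align}
To a relevant pair, assign the integer length
\begin{align}
l(\bx,\by):=\Big\lceil n\min\Big\{\eta^4,\ \frac{1-2\eta}{\sigma L}\,e^{\imath/2}\frac{\alpha(\bx)}{\beta(\by)}\Big\}\Big\rceil.
\end{align}
The two inequalities in \eqref{Schur}, together with \eqref{list}, imply
\begin{align}
L\sum_{\bx}P(\bx|\bz)\,\theta\,\frac ln&\le1-2\eta+n^{-0.3}\le1-\eta,\label{Bob}\\
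\frac ML\,\E\Big[\theta\,\frac nl\,\Big|\,\bx\Big]&\le(1-5\eta)\Big(\frac1{1-2\eta}+\eta\Big)\le1-\eta.\label{Alice}
\end{align}

An \emph{arc} $\tau$ of the cycle $\mathbb Z_n$ is specified by its starting point and its length $|\tau|\in\{1,\dots,n\}$. Let $\pi(k|\bx):=\E[\theta;l=k\,|\bx]$. Give each arc the mass $M\pi(|\tau|\,|\bx)/(L|\tau|)$. By \eqref{Alice}, mass at least $\eta$ is left, and we spread it uniformly over all arcs. This defines a rotation-invariant distribution with
\begin{align}
s(\tau|\bx)\ge\max\Big\{\frac ML\frac{\pi(|\tau|\,|\bx)}{|\tau|},\ n^{-3}\Big\}.\label{null}
\end{align}

Finally, choose a function $\chi(x)$ with $|\chi|\le\frac12$ such that $\phi(y):=\E[\chi(X)|y]$ satisfies
\[
\delta_0:=\E\big[1\{X_1=X_2\}(\phi(Y_1)-\phi(Y_2))^2\big]>0.
\]
This is possible by \eqref{nd}. Put $m:=\lceil\log^2n\rceil$. The protocol is as follows.
\begin{enumerate}
\item Alice chooses $J\in\{1,\dots,L\}$ uniformly. She publishes $\bx_1,\dots,\bx_L$, where $\bx_J=\bX$ and the other sequences are independent decoys with law $P(\cdot|\bZ)$.
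\item Bob \emph{lists} each $j$ independently with probability $\theta(\bx_j,\bY,\bZ)$. He empties the list if more than $n^{0.8}$ sequences are relevant, or if the listed lengths $l(\bx_j,\bY)$ sum to more than $n$. He gives the listed indices consecutive disjoint arcs $T_j$ of these lengths, in random order and starting from a uniform point. Every other index receives an independent arc $T_j$ with law $s(\cdot|\bx_j)$. He publishes all $L$ arcs, but not the list.
\item Alice publishes a uniform point $U$ of $T_J$.
\item If $U$ lies in the arc of a listed index $\hat J$, Bob puts $\hat\bx:=\bx_{\hat J}$. Otherwise he draws $\hat\bx$ from $P(\cdot|\bY)$. He publishes independent signs $B_1,\dots,B_m$ with means
\[
1\{\hat x_{2i-1}=\hat x_{2i}\}\,(\phi(Y_{2i-1})-\phi(Y_{2i})).
\]
\item Alice \emph{accepts} if $\frac1m\sum_iB_i(\chi(X_{2i-1})-\chi(X_{2i}))<\delta_0/2$. She sets $A=J$ if she accepts and $A=\perp$ otherwise, and applies Lemma \ref{Lext}. Her key is the rank of $A'$. Bob's key is the rank of $\hat J$ when it is defined, and arbitrary otherwise.
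\end{enumerate}
By Lemma \ref{Lext}, Alice's key is exactly uniform and independent of all public data, which include $\bZ$. We must bound the probability of disagreement.

\subsection{Analysis}
Let ${\cal L}$ be the event that $J$ is on the final list. On ${\cal L}$, we have $\hat J=J$. Given $\bY$, the decoys contribute independent relative lengths $l/n\le2\eta^4$, whose total mean is at most $1-\eta$ by \eqref{Bob}. By Bernstein's inequality and \eqref{list}, the list is emptied with negligible probability. Hence
\begin{align}
\Pr({\cal L})\ge\E\theta-\negl.\label{PL}
\end{align}

\emph{Step 1: The law of the signs.}
Fix $\bX=\bx$ and consider the event ${\cal L}$. If $x_{2i-1}\ne x_{2i}$, then $B_i$ is a fair sign. Otherwise, exchange the coordinates $2i-1$ and $2i$ in $\bY$ and in all decoys. This preserves their law and does not affect the list or the arcs. It reverses the mean of $B_i$ and no other mean. Therefore $B$ is uniform given $({\cal L},\bX,T_J,U)$. Using \eqref{null}, we obtain
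\begin{align}
\Pr\{{\cal L},T_J=\tau,U=u,B=b\,|\bx\}\le\frac{\pi(|\tau|\,|\bx)}{n\,|\tau|\,2^m}\le\frac LM\,\frac{s(\tau|\bx)}{n2^m}.\label{flat}
\end{align}
The same exchange can be applied to all sequences, including $\bX$, whenever $z_{2i-1}=z_{2i}$. If these two letters differ, $B_i$ is again fair. Together with rotation invariance, this shows that $(U,B)$ is uniform given $\bZ$.

\emph{Step 2: Alice recognizes ${\cal L}$.}
By Step 1 and Hoeffding's inequality, rejection on ${\cal L}$ has negligible probability.

Let $p_0$ be the probability of acceptance if $\hat\bx$ were always drawn from $P(\cdot|\bY)$. In that experiment, the terms of Alice's sum are i.i.d.\ with mean $\delta_0$, so $p_0$ is negligible. Outside ${\cal L}$, the sequence $\hat\bx$ is either such a fresh draw or a relevant decoy. A relevant decoy satisfies $P(\hat\bx|\bz)\le e^{-q_n}n^{1/10}P(\hat\bx|\by)$. By the union bound, acceptance outside ${\cal L}$ has probability at most $(1+Le^{-q_n}n^{1/10})p_0$, which is negligible.

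\emph{Step 3: Eve's posterior.}
Condition on $J$. Apply Lemma \ref{Ldec} to $W=(T_J,U,B,1_{\cal L})$ and the rows $R_j=(\bx_j,T_j)$, $j\ne J$, with
\[
\nu(\bx,\tau)=P(\bx|\bz)s(\tau|\bx),\qquad t_j=q_n-\tfrac1{10}\log n.
\]
A row below this threshold receives its arc from $s$ and influences nothing else. At most $n^{0.8}$ rows are listed, so \eqref{null} gives $\Gamma\le n^{3n^{0.8}}=e^{o(n)}$. Thus the true law is exponentially close to a law $P'$ under which, given $\bZ$, the rows $j\ne J$ are i.i.d.\ with law $\nu$ and independent of $(\bX,W)$. By symmetry, $(\bX,W)$ is independent of $J$.

For a transcript $f=(\bz,r_1,\dots,r_L,u,b)$ of the first four messages, let
\[
P_0(f):=\frac{P(\bz)}{n2^m}\prod_{j=1}^L\nu(r_j).
\]
Then \eqref{flat} says that
\begin{align}
P'({\cal L},J=j,f)\le P_0(f)/M\quad\hbox{for all }j,f.\label{flat2}
\end{align}
Moreover, $P'(f)/P_0(f)=\frac1L\sum_j\lambda(r_j,u,b)$, where $\lambda(r,u,b):=n2^m\Pr\{R_J=r,u,b|\bz\}/\nu(r)$. By \eqref{null}, $\lambda\le n^42^m$. By Step 1, $\lambda(\cdot,u,b)$ has mean one under $\nu$. Since $L$ is exponentially large, a variance bound gives $d(P'_F,P_0)\le e^{-cn}$.

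We combine this with \eqref{flat2}, Step 2, and $L/M=O(\log^5n)$, and obtain
\[
\sum_{j,f}\min\{P_{AF}(j,f),P_F(f)/M\}\ge\Pr({\cal L})-\negl.
\]
The keys agree on $\{A'=A\}\cap{\cal L}$. By Lemma \ref{Lext}, Step 2, \eqref{PL}, and \eqref{good}, this event has probability at least $1-\gamma$. This proves Theorem \ref{T2}.

\section{Proof of Theorem \ref{T3}}\label{S6}
By Theorem \ref{T2}, it suffices to expand $G^\gamma(P^n)$. Put $w:=\sqrt V\,\Phi^{-1}(\gamma)$ and
\[
\xi:=\frac{\E[\imath|\bX,\bZ]-nI}{\sqrt n},\qquad\zeta:=\frac{\E[\imath|\bY,\bZ]-nI}{\sqrt n}.
\]
For fixed $\epsilon>0$ and real $h$, define positive functions $\alpha,\beta$ and a random threshold $\ell$ by
\[
\alpha^2:=\max\{\varphi_{V_X}(w-\xi),\epsilon\},\quad
\beta^2:=\max\{\varphi_{V_Y}(w-\zeta),\epsilon\},\quad
\ell:=q_n+h+\log(\alpha^2\beta^2).
\]
Let $\E_w$ be the expectation under the Gaussian limit of $((\imath-nI)/\sqrt n,\xi,\zeta)$, conditioned on its first component being $w$.

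The non-lattice Edgeworth expansion \cite[Sec.~XVI.4]{Feller} states that
\[
P\{\imath<q_n\}=\gamma-\frac{\varphi_V(w)}{\sqrt n}\Big(\frac{\mu_3}{6V}(\Phi^{-1}(\gamma)^2-1)+o(1)\Big).
\]
Applying Lemma \ref{Lllt} to $1\{\imath<\ell\}-1\{\imath<q_n\}$, we obtain
\begin{align}
P\{\imath\ge\ell\}&=1-\gamma-\frac{\varphi_V(w)}{\sqrt n}\,(h-h_\epsilon+o(1)),\label{mass}\\
h_\epsilon&:=\frac{\mu_3}{6V}(\Phi^{-1}(\gamma)^2-1)-\E_w\log(\alpha^2\beta^2).\nonumber
\end{align}
The same lemma gives
\begin{align}
\sqrt n\,\E[e^{-(\imath-\ell)/2};\imath\ge\ell]&=2\varphi_V(w)+o(1),\label{loc1}\\
\sqrt n\,\E[e^{-(\imath-\ell)/2};\imath\ge\ell\,|\bx,\bz]&=2\varphi_{V_X}(w-\xi)+o(1),\label{loc2}
\end{align}
and the analogue of \eqref{loc2} given $(\by,\bz)$.

The error in \eqref{loc2} is uniform over typical $(\bx,\bz)$. To see this, take any sequence of typical pairs, and pass to a subsequence along which $\xi$ and $\E[\zeta|\bx,\bz]$ converge in $[-\infty,\infty]$. As a function of the centered $\zeta$, the difference $\ell-q_n$ is uniformly bounded and converges locally uniformly. The limit measure of Lemma \ref{Lllt} is Lebesgue measure in $t$, so the limit of the left-hand side does not depend on this shift.

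\emph{Lower bound on $G^\gamma$.}
Let $h<h_\epsilon$, and let $\theta$ be the indicator of the typical triples with $\imath\ge\ell$. By \eqref{mass}, $\E\theta\ge1-\gamma$. By \eqref{loc2} and its analogue, \eqref{Schur} holds with $\sigma=(2+o(1))e^{-(q_n+h)/2}/\sqrt n$. Hence
\[
G^\gamma(P^n)\ge q_n+\log n+h-\log4-o(1).
\]

\emph{Upper bound on $G^\gamma$.}
Let $h=h_\epsilon$, and let $\theta$ be any test with $\E\theta\ge1-\gamma$. Pointwise, we have $\theta e^{-(\imath-\ell)/2}\ge\theta-(1-e^{-(\imath-\ell)/2})^+$. By \eqref{mass} and \eqref{loc1},
\[
\frac{2\varphi_V(w)+o(1)}{\sqrt n}\le\E[\theta e^{-(\imath-\ell)/2}]\le e^{(q_n+h_\epsilon)/2}\,\|\theta\|\sqrt{\E\alpha^2\,\E\beta^2}.
\]
The variance of $\xi$ is $V-V_X$. So the central limit theorem gives $\E\alpha^2\le\varphi_V(w)+\epsilon+o(1)$, and likewise for $\beta$. Hence
\[
G^\gamma(P^n)\le q_n+\log n+h_\epsilon-\log4+O(\epsilon)+o(1).
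\]

Finally, let $\epsilon\to0$. Under $\E_w$, the variable $w-\xi$ is Gaussian with mean $wV_X/V$ and variance $V_X(1-V_X/V)$. Therefore
\[
-\E_w\log\alpha^2\to\frac12\log(2\pi eV_X)+\frac{V_X}{2V}(\Phi^{-1}(\gamma)^2-1),
\]
and likewise for $\beta$. Thus $h_\epsilon-\log4\to A_4$, which proves Theorem \ref{T3}.

\section{Proof of Theorem \ref{T4}}\label{S7}
Throughout this section, $\imath=\log\frac{P(x|y)}{P(x|z)}$ and $S:=\lfloor\sqrt n/\log n\rfloor$.

\subsection{Converse part}
Fix a protocol with $\Delta\le\gamma$, and run it under both $P$ and $Q$. We need to bound several exceptional events inside a window of $\imath$ whose probability is only about $1/\sqrt n$. For this purpose, we move Eve's sequence so that $\imath$ crosses the window at a positive speed.

Put $\bZ_0:=\bZ$. Obtain $\bZ_{s+1}$ from $\bZ_s$ by changing a uniformly chosen occurrence of $z_0$, if any, into $z_1$. The variables $\bX,\bY,F,K_A,K_B$ stay fixed. For $\mu\in\{P,Q\}$ and an event ${\cal B}$, let $\mu^*({\cal B})$ be the probability that ${\cal B}$ holds with $\bZ_s$ in place of $\bZ$ for some $0\le s\le S$.

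Write $\imath_s:=\imath(\bX,\bY,\bZ_s)$. In conditional expectation, one step multiplies $e^{-\imath_s/2}$ by the average of $\sqrt{P(x_i|z_1)/P(x_i|z_0)}$ over the positions of $z_0$. If the initial triple is $P$-typical, this average is $\sum_x\sqrt{P(x|z_0)P(x|z_1)}+o(1)$ throughout the path. Hence, on this event,
\begin{align}
\E[e^{-\imath_{s+1}/2}\,|\,\hbox{past}]\le(1-c)\,e^{-\imath_s/2}.\label{drift}
\end{align}

\begin{lemma}\label{Lhit}
(a) Let $\mu,\mu'\in\{P,Q\}$. Let a variable $W$ and an event ${\cal A}$ be determined by $(\bX,\bY,F,K_A,K_B)$. Let ${\cal B}$ be a set of pairs $(w,\bz)$ on which $\mu({\cal A},w,\bz)\le\lambda\,\mu'(w,\bz)$, where $\lambda\le n^3$. Then $\mu^*({\cal A}\cap{\cal B})\le C\lambda\,\mu'^*({\cal B})+\negl$.

(b) For every event ${\cal B}$ determined by $(\bX,\bY,\bZ,F,K_A,K_B)$ and every interval ${\cal I}$ of length at most $2\log n$,
\[
P({\cal B}\cap\{\imath\in{\cal I}\})\le\frac{C\log^2n}{\sqrt n}P^*({\cal B})+\negl.
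\]
\hfill$\square$
\end{lemma}
\begin{IEEEproof}
Let $\mu_s$ be the law of $(\bX,\bY,\bZ_s)$. By assumption, $\mu(x,y,z_0)>0$ implies $\mu(x,y,z_1)>0$, for both $P$ and $Q$. Let $n_0$ be the number of occurrences of $z_0$ in $\bz$. Then
\[
\frac{\mu_1(\bx,\by,\bz)}{\mu(\bx,\by,\bz)}=\frac1{n_0+1}\sum_{i:z_i=z_1}\frac{\mu(x_i,y_i,z_0)}{\mu(x_i,y_i,z_1)}=1+O(1/S)
\]
whenever the triple has positive probability and its type is within $2(\log n)/\sqrt n$ of $\mu$. By iteration,
\begin{align}
C^{-1}\mu\le\mu_s\le C\mu\quad\hbox{on $\mu$-typical triples, for }s\le S.\label{cmp}
\end{align}
The other triples have negligible mass under $\mu$ and $\mu_s$. The kernel \eqref{rect} does not involve $\bz$, so \eqref{cmp} persists when $F,K_A,K_B$ are included.

For (a), let $e_s(w,\bz)$ be the probability that the path, being at $\bz$ at time $s$, does not visit ${\cal B}$ at the times $s+1,\dots,S$. It is the same for $\mu$ and $\mu'$. Decomposing according to the last visit, we have
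\[
\mu^*({\cal A}\cap{\cal B})=\sum_{s=0}^S\sum_{(w,\bz)\in{\cal B}}\mu_s({\cal A},w,\bz)\,e_s(w,\bz),
\]
and the corresponding formula for $\mu'^*({\cal B})$. We compare them by \eqref{cmp} for $\mu$, the hypothesis, and \eqref{cmp} for $\mu'$.

For (b), count the times $s$ at which ${\cal B}$ holds and $\imath_s\in{\cal I}$. By \eqref{cmp}, the left-hand side is at most $C/S$ times the expected count, plus $\negl$. Assume that the initial triple is typical. By \eqref{drift}, the probability of being in ${\cal I}$ exactly $i$ steps after the first such time is at most $n(1-c)^i$. So the expected count is at most $C\log n\cdot P^*({\cal B})+\negl$.
\end{IEEEproof}

Let ${\cal A}:=\{K_A=K_B\}$, $W_1:=(K_A,F)$, and $W_2:=(\bY,K_B,F)$. Define
\[
\Lambda:=\frac{P(f,\bz)}{Q(f,\bz)},\qquad\Lambda_i:=\frac{P({\cal A},w_i,\bz)}{Q(w_i,\bz)}\quad(i=1,2).
\]
For fixed $f$, a bar denotes conditional expectation, for example $\bar a_k(\by):=\E[a_k(\bX,f)|\by]$. By \eqref{rect},
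\[
\Lambda=\frac{P(f|\bz)}{\bar a(\bz)\bar b(\bz)},\qquad
\Lambda_1=\frac{P(k,k,f|\bz)}{\bar a_k(\bz)\bar b(\bz)},\qquad
\Lambda_2=\frac{\bar a_k(\by)}{\bar a(\bz)}.
\]
Hence, on ${\cal A}$ with the common key $k$,
\begin{align}
H:=\frac{\bar a_k(\bz)}{\bar a_k(\by)}=\frac{P(k,k,f|\bz)}{P(f|\bz)}\cdot\frac\Lambda{\Lambda_1\Lambda_2}.\label{H}
\end{align}
Put $\kappa:=\log^6n$, and consider the events
\begin{align*}
{\cal B}_0&:=\{\Lambda\le1/\kappa\},\\
{\cal B}_i&:=\{1/\kappa<\Lambda\le n^2,\ \Lambda_i\le\Lambda/\kappa\}\quad(i=1,2),\\
{\cal B}_3&:=\{H\le\kappa^4/M,\ e^{-\imath}\ge\kappa^5/M\}.
\end{align*}
We claim that
\begin{align}
P^*({\cal A}\cap{\cal B}_i)\le C/\log^3n\qquad(i=0,1,2,3).\label{bad}
\end{align}

For $i=0$, this is Lemma \ref{Lhit}(a). For $i=1,2$, split ${\cal B}_i$ into $O(\log n)$ parts on which $\lambda<\Lambda\le2\lambda$. Two applications of Lemma \ref{Lhit}(a) bound each part by
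\[
\frac{C\lambda}\kappa\,Q^*\{\Lambda>\lambda\}+\negl\le\frac C\kappa.
\]
For $i=3$, let $\tau$ be the first time at which $H\le\kappa^4/M$. It is determined by $W_2$ and the path. Given ${\cal A}$, $W_2$, and the path, the Markov condition shows that $\bX$ has the law $a_k(\bx,f)P(\bx|\by)/\bar a_k(\by)$. Thus the conditional mean of $e^{-\imath_\tau}$ is at most $H\le\kappa^4/M$, and that of $e^{-\imath_\tau/2}$ is at most $\kappa^2/\sqrt M$. By \eqref{drift} and the maximal inequality for supermartingales, $P^*({\cal A}\cap{\cal B}_3)\le\kappa^{-1/2}+\negl$. This proves \eqref{bad}.

Let ${\cal I}:=(\log(M/n^2),\log(M/\kappa^5)]$, and take $t$ and $\theta$ from \eqref{theta}. Since $\sum_{w_i,\bz}\Lambda\,Q(w_i,\bz)=1$, we have $P({\cal A}\cap\{\Lambda_i\le\Lambda/n\})\le1/n$ for $i=1,2$. Outside these two events and ${\cal B}_0,{\cal B}_1,{\cal B}_2$, we have $\Lambda/(\Lambda_1\Lambda_2)\le\kappa^3$. If moreover $t\ge1/\kappa$ and $\imath\in{\cal I}$, then \eqref{H} shows that ${\cal B}_3$ occurs. Therefore Lemma \ref{Lhit}(b), \eqref{bad}, and (B1) give
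\[
\E[\theta;\imath\in{\cal I}]=\E[t1_{\cal A};\imath\in{\cal I}]\le\frac{P\{\imath\in{\cal I}\}}\kappa+\frac2n+\frac C{\sqrt n\log n}=o(n^{-1/2}).
\]
The bound $\|\theta\|\le M^{-1/2}$ gives $\E[\theta;\imath\le\log(M/n^2)]\le1/n$. Since $\E\theta\ge1-\gamma$, we conclude that $P\{\imath\le\log(M/\kappa^5)\}\le\gamma+o(n^{-1/2})$. By (B2), $\log M\le q_n+30\log\log n+O(1)$. This proves (i).

\subsection{Direct part}
Assume the conditions of (ii). We take $Z^\circ$ constant, so that $\jmath=\log\frac{P(x|y)}{P(x)}$. Put $\jmath':=\log\frac{P(x|z)}{P(x)}$, so that $\imath=\jmath-\jmath'$. Full support and the dependence of $X$ and $Y$ imply \eqref{nd} and $I>0$.

\emph{Step 1: An equality test.}
Choose $\chi(x)$ such that $\phi(y):=\E[\chi(X)|y]$ is not constant, and put $g(z):=\E[\phi(Y)|z]$. There is a function $\psi(x,y)$ with
\begin{align}
\E[\psi|X,Z]=g(Z),\qquad\E[\psi|Y]=\phi(Y).\label{psi}
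\end{align}
Indeed, by linear independence, we can solve $\sum_yP(x,y)\psi(x,y)P(z|y)=P(x,z)g(z)$ for every letter $x$ but one. Define $\psi$ at the remaining letter by the second equation of \eqref{psi}. Summation over $x$ shows that the first equation holds there too. We scale $\chi$ so that $|\psi|\le1$.

To test a sequence $\hat\bx$, Bob publishes $m:=\lceil\log^2n\rceil$ independent signs $B_i$ with means $\psi(\hat x_i,Y_i)$. Alice computes $\frac1m\sum_iB_i\chi(X_i)$. Its mean is $\E g^2$ when $\hat\bx=\bX$. It is $\E\phi^2>\E g^2$ when $\hat\bx$ is drawn from $P(\cdot|\bY)$. She accepts below the midpoint, and both errors are negligible. When $\hat\bx=\bX$, the law of $B$ given $(\bx,\bz)$ is
\[
P_0(b|\bz):=\prod_{i\le m}\frac{1+b_ig(z_i)}2,
\]
which does not depend on $\bx$.

\emph{Step 2: The protocol.}
From now on, $\kappa:=\log^3n$. Choose $r_0=O(n)$ with $2^{r_0}\ge\max e^{\jmath}$. Alice publishes $2^{r_0}$ sequences, with $\bX$ at a uniform position $J$ and independent decoys with law $P_X^n$ elsewhere. She then reveals the bits of $J$ one by one. At \emph{stage} $r=r_0,r_0-1,\dots$, the $2^r$ sequences consistent with the revealed bits are \emph{alive}.

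Bob stops her at the first stage at which a live sequence has $e^{\jmath(\bx_j,\bY)}\ge\kappa2^r$. If this sequence is unique, they test it, and upon acceptance its index is $\hat J$. In all other cases, they publicly enter a \emph{backup} phase. There Alice continues until a live sequence has $e^{\jmath}\ge n2^r$, and Bob takes its index as $\hat J$. Finally, Alice publishes a uniformly random function $\mathsf h$ into $\{1,\dots,M\}$, and the keys are $\mathsf h(J)$ and $\mathsf h(\hat J)$. If the stages run out, which happens only for atypical triples, the keys are arbitrary.

For each $\tilde\bx$ and $\by$, we have
\begin{align}
\sum_r2^rP(\tilde\bx)\,1\{e^{\jmath(\tilde\bx,\by)}\ge\kappa2^r\}\le\frac2\kappa P(\tilde\bx|\by).\label{false}
\end{align}
Let $r^*:=\lfloor\log_2(e^{\jmath(\bX,\bY)}/\kappa)\rfloor$. Let ${\cal C}$ be the event that no decoy meets the first stopping rule at a stage $r\ge r^*$. By \eqref{false}, $\Pr({\cal C}^c|\bx,\by,\bz)\le2/\kappa$, and a decoy is accepted with negligible probability. Likewise, a decoy ends the backup phase with probability at most $2/n$.

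A change of the joint law by $\epsilon$ in variational distance changes $\Delta$ by at most $2\epsilon$. So we may assume that the backup phase is entered exactly on ${\cal C}^c$. The sum in \eqref{Delta} then splits as $\Omega_{\rm main}+\Omega_{\rm back}$ according to the transcript.

\emph{Step 3: The backup phase.}
Apart from the table, the bits of $J$, and $\mathsf h$, the messages take $T=e^{O(\log^2n)}$ values. Let $\ell:=\log(2n^3TM)$. Consider the event that the backup phase ends correctly and $\imath\ge\ell$. If it ends at stage $r$, then $e^{\jmath'}\le2n2^re^{-\ell}$.

Let $p_j(e)$ be the probability of this event together with $J=j$ and Eve's view $e$ before hashing. Then
\[
p_j(e)\le2^{-r_0}P(\hbox{table})P(\bz)\cdot2n2^re^{-\ell}=\frac{P_1(e)}{n^2M},
\]
where $P_1(e):=P(\hbox{table})P(\bz)2^{r-r_0}/T$ has total mass at most one. As in the leftover hash lemma \cite{BBCM}, the variance of the mass in one bin is at most $\sum_jp_j(e)^2/M$. So hashing loses at most $\sum_e(M\sum_jp_j(e)^2)^{1/2}\le1/n$. Using (B1) and $\Pr({\cal C}^c|\bx,\by,\bz)\le2/\kappa$, we get
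\begin{align}
\Omega_{\rm back}\ge\Pr\{{\cal C}^c,\imath\ge\ell\}-O(1/n)\ge\Pr\{{\cal C}^c,\imath\ge\log M\}-O(n^{-1/2}).\label{back}
\end{align}

\emph{Step 4: Eve's weights in the main phase.}
Let $s=(\bz,r,b)$, where $r$ ranges over the $O(\sqrt n\log n)$ values that $r^*$ takes on typical triples. Conditioning on $s$ will mean conditioning on ${\cal C}\cap\{\bZ=\bz,r^*=r,B=b\}$, an event whose probability we call $p(s)$.

Apply Lemma \ref{Ldec}, given $J$, with $W=(r^*,B,1_{\cal C})$ restricted to these values. Here $\Gamma\le1$. The threshold is $t_j=\log(\kappa2^{r_j})$, where $r_j$ is the smallest stage not below $r$ at which $j$ is alive. Thus $\sum_je^{-t_j}\le r_0+1$. So we may assume that, given $s$, the decoys are i.i.d.\ with law $P_X^n$ and independent of $\bX$. Put $\lambda_s(\bx):=\Pr\{\bX=\bx|s\}/P(\bx)$. Then
\begin{align}
\Omega_{\rm main}\ge\sum_sp(s)\,\E\min\Big\{\frac M{2^r}\sum_{j:\mathsf h(j)=1}\lambda_s(\bx_j),\ \frac1{2^r}\sum_j\lambda_s(\bx_j)\Big\}-\negl,\label{main}
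\end{align}
where the sums run over $2^r$ independent sequences with law $P_X^n$.

For typical $(\bx,\bz)$, condition on the first $m$ letters of $\bY$ and apply (B1) to the others. This gives $\Pr\{{\cal C},r^*=r,B=b|\bx,\bz\}\le CP_0(b|\bz)/\sqrt n$. Hence
\begin{align}
\lambda_s(\bx)\le\kappa\rho_se^{\jmath'},\qquad\rho_s:=\max\Big\{1,\frac{CP(\bz)P_0(b|\bz)}{\kappa\sqrt n\,p(s)}\Big\},\qquad
\sum_{s:\rho_s>1}p(s)\rho_s\le\frac C{\log^2n}.\label{rho}
\end{align}
The values of $s$ with $\rho_s>n$ have total probability at most $1/n$. For the others, the part of $\lambda_s/2^r$ coming from typical triples is at most $e^{-nI+o(n)}$. By a variance bound, replacing the second argument of the minimum in \eqref{main} by one costs $O(1/n)$ in total.

\emph{Step 5: Smoothness of Eve's posterior.}
Put $D:=\log\frac{2^{r^*}}{M\kappa^2}-\jmath'$. We claim that, for every $s$ and every real $t$,
\begin{align}
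\Pr\{\hbox{typical},\ t\le D<t+1\,|s\}\le\frac CS\Pr\{D<t-n^{1/4}\,|s\}.\label{smooth}
\end{align}
Condition further on $\bY$ and the first $m$ letters of $\bX$. The likelihood of $s$ then depends on the remaining letters only through $r^*$. Since $X$ and $Z$ are dependent, there are letters with
\[
\jmath'(x',z)+\jmath'(x,z')-\jmath'(x,z)-\jmath'(x',z')>0.
\]
Fix any letter $y$. In the joint type of the remaining coordinates, replace one $(x,y,z)$ and one $(x',y,z')$ by $(x',y,z)$ and $(x,y,z')$. This switch preserves $r^*$ and the type of $(\bY,\bZ)$, and lowers $D$ by a positive constant.

The switch multiplies the conditional probability of the type by
\[
\frac{n_{xyz}\,n_{x'yz'}}{(n_{x'yz}+1)(n_{xyz'}+1)},
\]
where $n_{xyz}$ denotes a count. By the Markov condition, this factor is $1+O(1/S)$ within $S$ switches of a typical triple. Apply $i$ switches for each $i\in[S/2,S]$. Each resulting type has probability comparable to the original one, satisfies $D<t-n^{1/4}$, and arises in at most $C$ ways. This proves \eqref{smooth}.

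\emph{Step 6: Hashing in the main phase.}
Call an outcome \emph{light} if it is typical and $D\ge\log\rho_s$. Let $1-\omega_s$ be the probability of this event given $s$. In the first argument of the minimum in \eqref{main}, keep only the light part of $\lambda_s$, and call the result $\Xi$. It has mean $1-\omega_s$. By \eqref{rho} and \eqref{smooth},
\[
\mathrm{Var}\,\Xi\le\frac1\kappa\E[\rho_se^{-D};\hbox{light}\,|s]\le\frac1\kappa\Big(\frac{C\omega_s}S+e^{-n^{1/4}}\Big).
\]
The inequality $(x-\omega)^+\le x^2/(4\omega)$ gives
\[
\E(\Xi-1)^+\le\min\Big\{\frac{\mathrm{Var}\,\Xi}{4\omega_s},\sqrt{\mathrm{Var}\,\Xi}\Big\}=O(n^{-1/2}),
\]
where we use the first bound if $\omega_s\ge1/n$ and the second otherwise. Thus $\E\min\{\Xi,1\}\ge1-\omega_s-O(n^{-1/2})$.

By \eqref{smooth} and \eqref{rho}, typical outcomes with $0\le D<\log\rho_s$ have total probability $O(n^{-1/2})$. Also, $D\ge\imath-\log(2M\kappa^3)$. Therefore
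\[
\Omega_{\rm main}\ge\Pr\{{\cal C},\imath\ge\log(2M\kappa^3)\}-O(n^{-1/2}).
\]
Together with \eqref{back}, this gives $\Delta\le P\{\imath<\log(2M\kappa^3)\}+O(n^{-1/2})$. By (B2), we can take $\log M=q_n-9\log\log n-O(1)$. This proves (ii).

\section{Conclusions}\label{S8}
\begin{table}[h]
\centering
\caption{Expansions of $\log N^\gamma(P^n)-q_n$.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Source & Expansion & Result\\\hline
One party knows $Z$, non-lattice & $\log n+A_4+o(1)$ & Theorem \ref{T3}\\\hline
One party knows $Z$, $V_X+V_Y>0$ & $G^\gamma(P^n)-q_n+o(1)=A_3\log n+O(1)$ & Theorem \ref{T2}\\\hline
Degraded, support condition & at most $O(\log\log n)$ & Theorem \ref{T4}(i)\\\hline
Degraded, conditions of Theorem \ref{T4}(ii) & $O(\log\log n)$ & Theorem \ref{T4}(ii)\\\hline
\end{tabular}
\end{table}

Table \ref{tab} collects our results. When one party knows Eve's observation and $V_X+V_Y>0$, the upper and lower bounds for two-way key agreement meet in the constant order. The governing quantity is the smoothed operator norm $G^\gamma$. For the noisy sources of Theorem \ref{T4}(ii), the logarithmic gain disappears.

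Several problems remain. For a noisy eavesdropper, we have not determined the constant term. We have also not determined the coefficient of $\log n$ for the sources covered only by Theorem \ref{T4}(i). Finally, our protocols publish exponentially large tables, and it is open whether efficient protocols can attain the same lengths.

\appendix[Proof of Lemma \ref{Lllt}]
We follow the Fourier method of \cite{Stone} and \cite[Ch.~10]{Breiman}. Let $f$ be continuous and integrable, with a compactly supported Fourier transform $\hat f$, and let $\omega\in\mathbb R^2$. Let $\Psi_n$ be the characteristic function of $n^{-1/2}\sum_i(A_i,B_i)$. Fourier inversion gives
\[
\int f(t)e^{i\omega\cdot b}\,m_n(dt,db)=\frac1{2\pi}\int\hat f(s/\sqrt n)\,e^{-ist_n/\sqrt n}\,\Psi_n(s,\omega)\,ds.
\]
For small $\epsilon>0$ and $|s|\le\epsilon\sqrt n$, Taylor expansion gives $|\Psi_n(s,\omega)|\le C_\omega e^{-cs^2}$. For every nonzero frequency, the density assumption implies that the characteristic function of $A_i$ has modulus less than one under at least one of the laws. By compactness, $\Psi_n$ is exponentially small on the rest of the support of $\hat f(s/\sqrt n)$.

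By dominated convergence, the integral tends to
\[
\varphi_v(w)\,\E[e^{i\omega\cdot B}|A=w]\int f(t)\,dt.
\]
When $w=\pm\infty$, it tends to zero by the Riemann--Lebesgue lemma.

Apply this to $f(t)=f_0(t)e^{iut}$ for each real $u$, where
\[
f_0(t):=\frac{\sin^2t}{t^2}+\frac{\cos^2t}{(t-\pi/2)^2}.
\]
By L\'evy's continuity theorem, the finite measures $f_0\,m_n$ converge weakly. Since $f_0(t)\ge c/(1+t^2)$, the lemma follows.

\end{document}
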